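# The Limits of Overshooting in Finding the Smallest Zero of a Real-Rooted Polynomial

Claude

*Autonomous unpublished manuscript*

**1. INTRODUCTION.** When a polynomial $p$ has only real zeros, Newton's method, started to their left, approaches the smallest one without passing it. It is slow when the zeros are clustered, and a familiar remedy is the magnified step

$$x\;\mapsto\;x-q\,\frac{p(x)}{p'(x)}\qquad(q>1).$$

Such a step can overshoot. Melman and Gragg [5] derived Newton's, Ostrowski's, and Laguerre's methods from optimization problems and bounded the overshoot of their enlarged steps, complementing a classical result on double Newton steps [10, Theorem 5.5.9]. In their experiments an overshoot cost an iterate, and they suggested that better backtracking might recover it. We determine how far longer steps, better backtracking, and more constraints can improve such methods in the worst case.

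Suppose that $p$ has degree $n$, that its zeros lie in $[0,1]$, and that they may be multiple. An evaluation at a real point returns the exact values of $p$ and its first $k$ derivatives, together with the number of zeros up to that point. Here $k$ is fixed. For the characteristic polynomial of a symmetric tridiagonal matrix, the count comes with the evaluation, through the Sturm sequence.

Allow $T$ evaluations and put $\lambda=(\log n)/T$. We show that, for $C\log n\le T\le\sqrt n$, the best deterministic method reduces the worst-case error by an average factor per evaluation of order

$$\lambda\log^2\frac1\lambda\quad(k=0),\qquad \lambda\log\frac1\lambda\quad(k=1),\qquad \lambda\sqrt{\log\frac1\lambda}\quad(k\ge2).$$

The constants depend only on $k$. Thus the first and second derivatives each improve the order, and no fixed number of further derivatives does. The three rates are attained by enlarged secant, Newton, and Laguerre steps that discard the values computed at an overshoot. We also show that, for all $n\ge2$ and $0<\varepsilon<1/4$, the number of evaluations needed for accuracy $\varepsilon$ is of order

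$$\min\left\{n,\ \frac{\log(1/\varepsilon)}{\log\bigl(2+\log(1/\varepsilon)/\log n\bigr)}\right\}.$$

The standard guarantee with zero counts is the $\log_2(1/\varepsilon)$ evaluations of bisection [1], a method that is optimal for general smooth functions with a sign change [9]. The guarantee for the dqds algorithm in [2] is also linear in $\log(1/\varepsilon)$. Without counts, Louis and Vempala [4] use $O(\log n\,\log(1/\varepsilon))$ values of $p$. Yamamoto [12] studied the optimality of a single Laguerre bound. Multiplying a step by a multiplicity goes back to Schröder [8], and estimated cluster sizes are used with safeguards in [3] and [7].

The closest results concern concave equations. Radzik [6] gained a logarithmic factor in the analysis of Newton's method by charging slow steps to a decrease in slope, and our upper bounds use similar accounting. Wang, Chen, and Xia [11] found the minimax error $\exp(-T\log T+O(T))$ for monotone concave functions with fixed slope bounds. Their lower bound divides a change of slope among the evaluations, much as ours divides a multiplicity. Their bounds do not transfer to our problem: $-p/p'$ is concave to the left of the zeros but has poles between them, and our examples must remain real-rooted polynomials of degree $n$.

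Section 2 fixes the model, section 3 presents the three methods, and section 4 proves the matching lower bounds.

**2. PRELIMINARIES.** Throughout, $n\ge2$ and

$$p(x)=(x-\xi_1)\cdots(x-\xi_n),\qquad 0\le\xi_1\le\cdots\le\xi_n\le1 .$$

An *evaluation of order $k$* at a real number $x$ returns $p(x),\dots,p^{(k)}(x)$ and the number of indices $j$ with $\xi_j\le x$. We say that $x$ *overshoots* if $x\ge\xi_1$.

A *method* is given $n$, $T$, and the sum of the zeros. It makes at most $T$ evaluations and outputs an estimate of $\xi_1$. Its evaluation points and its output may be arbitrary deterministic functions of the preceding answers. We write $E_k(n,T)$ for the infimum, over all methods, of the worst-case absolute error. We set

$$\lambda=\frac{\log n}{T},\qquad V=\log\frac1\lambda,\qquad \nu_0=2,\quad \nu_1=1,\quad \nu_k=\tfrac12\ \ (k\ge2).$$

As in [5], let

$$\beta_x=\sum_j\frac1{x-\xi_j}=\frac{p'(x)}{p(x)},\qquad \gamma_x=\sum_j\frac1{(x-\xi_j)^2}=\beta_x^2-\frac{p''(x)}{p(x)}.$$

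For $x<\xi_1$ we define

$$D(x)=\xi_1-x,\qquad w_j(x)=\frac{\xi_1-x}{\xi_j-x},\qquad m(x)=\sum_jw_j(x)=-D(x)\beta_x .$$

One can think of $m(x)$ as the multiplicity that $\xi_1$ appears to have when seen from $x$. It lies in $[1,n]$ and is nonincreasing in $x$, because each $w_j$ is.

Finally, since $\lambda^{-1/V}=e$ and $1/\lambda\le2^T$, for $b\ge0$ we have

$$\rho^G\le(2^be\rho)^T\qquad\text{if }\lambda\le\rho<1\text{ and }G\ge T-T/V-b. \tag{1}$$

**3. ZEROFINDERS.** Each method below begins with an evaluation at $0$. If this point overshoots, then $\xi_1=0$ and we are done. Otherwise, the method accepts every new point that does not overshoot and outputs the last accepted point. The zero count is used only to detect overshoots. "Sufficiently small" means smaller than an absolute constant.

**Magnified Newton method.** Fix $\theta$ in $(0,1)$ and start with $q=ne^{-\theta}$. From the last accepted point $x$, try

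$$x-\frac q{\beta_x}=x+\frac{q}{m(x)}D(x).$$

If this overshoots, replace $q$ with $qe^{-\theta}$ and try again. The value of $q$ is never raised.

**Theorem 1 (Magnified Newton Method).** *The method overshoots at most $(\log n)/\theta$ times, and each accepted step multiplies the error by at most $\theta$. If $\lambda\le1/e$ and $\theta=\lambda V$, the error after $T$ evaluations of order $1$ is at most $(2e\lambda V)^T$.*

*Proof.* A step overshoots exactly when $q\ge m(x)$. The inequality $m(x)\le qe^\theta$ holds initially. It survives an overshoot, and it survives any increase of $x$ below $\xi_1$. An accepted step therefore multiplies the error by
$$1-q/m(x)\le1-e^{-\theta}\le\theta.$$
The $i$th overshoot requires $ne^{-i\theta}\ge1$, so $i\le(\log n)/\theta$. For $\theta=\lambda V$, at least $T-T/V-1$ steps are accepted, and (1) applies. ∎

**Magnified secant method.** The same rule for $q$ works without derivatives. Let $x<y$ be the last two accepted points, initially $-1$ and $0$. Try the secant step for $|p|^{1/q}$, which leads to

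$$y+\frac{y-x}{(p(x)/p(y))^{1/q}-1}.$$

**Theorem 2 (Magnified Secant Method).** *If $\lambda$ is sufficiently small and $\theta=\lambda V$, the error after $T$ evaluations of order $0$ is at most $(32e\lambda V^2)^T$.*

*Proof.* Put $\ell=\log(D(x)/D(y))$. Then

$$\log\frac{p(x)}{p(y)}=\int_x^y\frac{m(t)}{D(t)}\,dt=\bar m\ell,\qquad\text{where } m(y)\le\bar m\le m(x).$$

In particular, $\bar m$ never increases during the iteration. The length of the step is $D(y)(e^\ell-1)/(e^{\ell\bar m/q}-1)$, so it overshoots exactly when $q\ge\bar m$. As before, there are at most $T/V$ overshoots, and an accepted step has $1<\bar m/q\le e^\theta\le1+2\theta$.

For $t\ge1$ the derivative of $\log(e^{\ell t}-1)$ with respect to $t$ is at most $1+\ell$. Hence the next value $\ell'$ of $\ell$ satisfies

$$e^{-\ell'}=1-\frac{e^\ell-1}{e^{\ell\bar m/q}-1}\le2\theta(1+\ell).$$

Suppose that $G$ steps are accepted, and let $S$ be the sum of the $G+1$ values of $\ell$. The final error is at most $2e^{-S}$. By the arithmetic-geometric means inequality, $e^{-S}\le(2\theta(1+S/G))^G$. If $S\le GV$, this gives $e^{-S}\le(4\lambda V^2)^G$. If $S>GV$, the same bound follows from $e^{-S}\le\lambda^G$. Now apply (1) with $b=2$. ∎

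**Weighted Laguerre method.** Let $\mu$ and $\sigma$ be the mean and standard deviation of the numbers $\omega_j=1/(\xi_j-y)$. Laguerre's step from $y$ has length $1/(\mu+\tau\sigma)$ with $\tau=\sqrt{n-1}$. The enlarged step in [5] is the step for a double zero, which has $\tau=\sqrt{(n-2)/2}$. We take $\tau$ much smaller than $1$, and we use the previous point to discount distant zeros.

For the last two accepted points $x<y$, define the weighted average

$$\langle v\rangle=\frac1{m(x)}\sum_jw_j(x)v_j,$$

and now let $\mu=\langle\omega\rangle$ and $\sigma^2=\langle\omega^2\rangle-\mu^2$. These can be computed from the data. With $J=(\beta_x-\beta_y)/(y-x)$, partial fractions give

$$\mu=-\frac J{\beta_x},\qquad\langle\omega^2\rangle=\frac{J-\gamma_y}{(y-x)\beta_x}.$$

Set $\tau=6\sqrt{\lambda V}$ and $\delta=\max\{\sqrt\lambda,\min\{\sigma/\mu,1\}\}$. The *trial point* is

$$y+\frac1{\mu(1+\tau\delta)}.$$

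If it overshoots, run the magnified Newton method from $y$, with $\theta=\tau$, until one point is accepted. The first accepted point after $0$ is obtained in the same way. The value of $q$ is carried over from each of these runs to the next, so the first assertion of Theorem 1 applies to all of them together.

**Theorem 3 (Weighted Laguerre Method).** *If $\lambda$ is sufficiently small, the error after $T$ evaluations of order $2$ is at most $(15e\lambda\sqrt V)^T$.*

*Proof.* We may assume that $\tau\le1/2$, $\tau^2\le\sqrt\lambda$, $15\lambda\sqrt V<1$, $V\ge6$, and $T\ge36V$.

Put $v_j=1-w_j(y)\in[0,1)$ and $f=\langle v\rangle=1-D(y)\mu$. The trial step has length

$$\frac{D(y)}{(1-f)(1+\tau\delta)}.$$

If it is accepted, it multiplies the error by at most $\tau\delta$. If it overshoots, then $f\ge\tau\delta/(1+\tau\delta)\ge2\tau\delta/3$. In particular, every accepted step of either kind multiplies the error by at most $\tau$.

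Let $z$ be any accepted point later than $x$. Summing the identity
$$(D(x)-D(z))w_j(x)w_j(z)=D(x)w_j(z)-D(z)w_j(x)$$
over $j$, we obtain

$$\langle1-w(z)\rangle=\frac{1-m(z)/m(x)}{1-D(z)/D(x)}\le2\log\frac{m(x)}{m(z)}. \tag{2}$$

The variance of $v$ equals $(1-f)^2\sigma^2/\mu^2$ and is at most $f(1-f)$. It follows that this variance is at most $\delta^2$ and that $\delta^2\le\lambda+2f$. Taking $z=y$ in (2) and summing over all trials gives

$$\sum\delta^2\le T\lambda+4\log n=5\log n. \tag{3}$$

Next suppose that a trial overshoots and that $z$ is the next accepted point. Since $D(z)\le\tau D(y)$, we have $1-w_j(z)\ge v_j/(v_j+\tau)$. By the Cauchy–Schwarz inequality,

$$\langle1-w(z)\rangle\ge\frac{f^2}{\langle v(v+\tau)\rangle}\ge\frac{f^2}{\delta^2+f^2+\tau f}\ge\left(\frac9{4\tau^2}+1+\frac3{2\sqrt\lambda}\right)^{-1}\ge\frac{\tau^2}4 .$$

By (2), $\log m$ falls by at least $\tau^2/8$ over the two steps from $x$ to $z$. Each step belongs to at most two such pairs, so this happens at most $16(\log n)/\tau^2$ times.

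Each of these events uses one trial and one accepted Newton point. We add the first two accepted points, a possible last trial that is followed by no accepted point, and the Newton overshoots. The number of evaluations other than accepted trials is then at most

$$3+\frac{32\log n}{\tau^2}+\frac{\log n}\tau\le3+\frac{33T}{36V}\le\frac TV .$$

There are therefore $G\ge T-T/V\ge5T/6$ accepted trials. By (3) and the arithmetic-geometric means inequality, the error is at most

$$\left(\frac{5\tau^2\log n}{G}\right)^{G/2}\le(15\lambda\sqrt V)^G,$$

and (1) completes the proof. ∎

**4. LOWER BOUND THEOREMS.** The next theorem contains a free integer $A$. We will take $A$ proportional to $V$ to match section 3, and $A=1$ to cover values of $T$ proportional to $n$.

**Theorem 4 (Methods with Derivatives).** *For every $k\ge1$ there are constants $c,C>0$ such that, whenever the positive integers $n,T,A$ satisfy $n\ge CAT$ and $T\ge e^{CA}\log n$,*

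$$E_k(n,T)\ge\left(\frac{c\,A^{\nu_k}}{T}\log\frac n{AT}\right)^T. \tag{4}$$

The idea is to answer each evaluation from a polynomial whose smallest zero has high multiplicity. Between evaluations we move that zero to the left without changing any earlier answer, at the cost of part of its multiplicity. When a method aims too accurately, we spend about $A$ times the usual amount, make it overshoot, and leave a multiple zero at its evaluation point. We first describe the motion, which is defined for all $k\ge0$.

**A motion of the zeros.** Put $K=k+1$. Let $y_1,\dots,y_r$ be real numbers, and consider

$$p(\zeta)=(\zeta-z)^m(\zeta-u)^h\,P(\zeta)\prod_{j=1}^{Kr}(\zeta-z_j)^{q_j}$$

with positive integer exponents. We call $z$ the *cluster*, the $z_j$ the *nodes*, and the zeros of $P$ the *fixed zeros*. We assume that the nodes are distinct, that $z\le u<z_j$, and that $z$ is none of the $y_s$. Define

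$$Q(\zeta)=\prod_{s=1}^r(\zeta-y_s)^K,\qquad R(\zeta)=\frac{Q(\zeta)}{\prod_j(\zeta-z_j)},\qquad U=u-z,\qquad a_j=z_j-z,$$

and let the zeros move in time $t$ according to

$$\dot z=-\frac hm,\qquad \dot u=\frac{R(u)}{R(z)},\qquad \dot z_j=\frac{hU\operatorname{Res}_{z_j}R}{q_j\,R(z)\,a_j(a_j-U)}. \tag{5}$$

The right-hand sides are smooth under our assumptions, including at $U=0$.

**Lemma 1.** *Under (5), the sum of the zeros and the values $p(y_s),\dots,p^{(k)}(y_s)$ are constant. Each difference $z_j-y_s$ keeps its sign or remains zero.*

*Proof.* Comparing residues shows that

$$\frac{\partial_tp(\zeta)}{p(\zeta)}=-\frac{hU}{R(z)}\cdot\frac{R(\zeta)}{(\zeta-z)(\zeta-u)}.$$

(At $U=0$ both sides vanish.) Hence $\partial_tp$ is a polynomial multiple of $Q$ of degree at most $n-2$, which proves the first assertion. The residue of $R$ at $z_j$ contains the factor $z_j-y_s$. This difference therefore satisfies a homogeneous linear differential equation, which proves the second. ∎

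We will arrange the nodes in $r$ levels. Level $s$ consists of nodes $z_{s,1},\dots,z_{s,K}$, each of multiplicity $q_s$, and has a scale $d_s>0$. Set

$$\Lambda=\begin{cases}A&(k\le1),\\ 1&(k\ge2),\end{cases}\qquad H=1000^\Lambda,$$

and let $0<c_0\le1/(100K)$.

**Lemma 2.** *Suppose that $d_{s+1}\le H^{-K(K+1)}d_s$ for all $s$, and that*

$$10^{-\Lambda}\le\frac{a_{s,l}}{H^ld_s}\le10^\Lambda,\qquad|y_s-z|\ge\frac{d_s}2,\qquad0\le U\le3c_0d_r \tag{6}$$

*for $1\le s\le r$ and $1\le l\le K$. Then, with $C_0$ depending only on $k$,*

$$\frac12\le\dot u\le2,\qquad\frac{|\dot z_{s,l}|}{a_{s,l}}\le C_0\,\frac h{q_s}\,2^{s-r}\frac U{d_r^2}. \tag{7}$$

*Proof.* By (6),

$$100^\Lambda d_s\le a_{s,l}\le\tfrac13H^{K+1}d_s. \tag{8}$$

Thus any two of the distances $a_j$ differ by a factor of at least $10$. We have

$$\dot u=\prod_s\left(1+\frac U{z-y_s}\right)^K\prod_j\left(1-\frac U{a_j}\right)^{-1}.$$

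The absolute values of the fractions, counted with their exponents, add up to at most $6KU/d_r\le0.18$. Therefore $|\log\dot u|\le0.36<\log2$.

Now fix a node $z_j$ of level $s$ and write $a=a_j$. From (5),

$$q_s|\dot z_j|=\frac{hU}{a-U}\left|\frac{Q(z_j)}{Q(z)}\right|\prod_{i\ne j}\frac{a_i}{|a_i-a|}
\le\frac{4hU}{a}\prod_{s'=1}^r\left(1+\frac{2a}{d_{s'}}\right)^K\prod_{a_i<a}\frac{a_i}a .$$

Here we used $U\le a/2$ and $\prod_{i\ge1}(1-10^{-i})^{-2}<2$. We estimate the products level by level.

- The levels $s'<s$ together contribute at most $e^{4K}$, because $a\le d_{s-1}$.
- Level $s$ contributes at most $(3a/d_s)^K$.
- Each level $s'>s$, including its $K$ factors $a_i/a$, contributes at most $\prod_l(3a_{s',l}/d_{s'})\le H^{K(K+1)}$.

With $C_1=4\cdot3^Ke^{4K}$, it follows that

$$\frac{|\dot z_j|}a\le C_1\frac h{q_s}\,\frac U{a^2}\left(\frac a{d_s}\right)^KH^{K(K+1)(r-s)}. \tag{9}$$

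If $K\le2$, then $(a/d_s)^K\le(a/d_s)^2$. If $K\ge3$, then $H=1000$, and $a/d_s$ is bounded in terms of $k$. Finally,

$$d_s^{-2}H^{K(K+1)(r-s)}\le2^{s-r}d_r^{-2}, \tag{10}$$

and (7) follows. ∎

The distinction between $K\le2$ and $K\ge3$ is where the second derivative matters. Without it, the nodes may lie exponentially far from the cluster, which gives them more room to move.

*Proof of Theorem 4.* Choose $c_0$ so small that also $4(K+1)C_0c_0^2\le1$, and put

$$\eta=c_0\sqrt{\Lambda/A},\qquad B=\log\frac n{AT},\qquad g_0=\frac{B}{8(K+1)T}.$$

The constant $C$ is chosen last, and large. Since $g_0\le e^{-CA}$, the product of $g_0$ with any fixed power of $e^AH$ is then as small as we please. We also have $A\le T$ and $g_0\ge1/T$.

*The construction.* Fix a method, which we may assume makes exactly $T$ evaluations. Start with $p(\zeta)=(\zeta-\frac12)^n$ and $d_0=\frac14$. To *release* $h$ zeros means to take them out of the cluster, place them at $u=z$, and run (5). Every evaluation is answered from the current polynomial.

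We proceed in rounds $r=0,1,\dots$. At the start of round $r$ there are $r$ levels of nodes and $r$ answered points $y_1,\dots,y_r$. There are also $F_r$ other answered points, which we call *blocked*, and the cluster has some multiplicity $m_r$. Define

$$g_r=g_0e^{-AF_r/T},\qquad q_{r+1}=\lceil g_rm_r\rceil+K,\qquad d_{r+1}=\tfrac14\eta Ag_rd_r. \tag{11}$$

The scales are separated as Lemma 2 requires. The round consists of the following steps.

1. For each $l=1,\dots,K$, release $q_{r+1}$ zeros and stop when $U=H^ld_{r+1}$. These groups stay fixed for the rest of the round and then become the nodes $z_{r+1,l}$.

2. Let $x$ be the method's next point. If $|x-z|\ge d_{r+1}$, set $y_{r+1}=x$, answer, and end the round.

3. Otherwise make a *large release* of $Aq_{r+1}$ zeros, and pause when $z$ has moved by $2d_{r+1}$. At the moment when $z$ or $u$ is at $x$, leave $K$ of its zeros there as fixed zeros, lowering $m$ or $h$ by $K$. At the pause, answer the evaluation at $x$. This point is now blocked.

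4. Let $y_{r+1}$ be the method's next point. If $|y_{r+1}-z|<d_{r+1}$, resume the large release until $z$ has moved by another $2d_{r+1}$. In either case, answer, fix the zeros at $u$, and end the round.

Every round ends with $|y_{r+1}-z|\ge d_{r+1}$. If the last evaluation occurs in step 3, we supply an arbitrary extra point for step 4.

Suppose that the evaluations are used up after $\bar r$ rounds. We add a closing round, numbered $\bar r$. It consists of step 1 and a large release that moves $z$ by $4d_{\bar r+1}$. We must check that all of this can be carried out and that it preserves the answers.

*There are enough zeros.* Let $b_r$ be $1$ if round $r$ has a large release and $0$ otherwise, and put $\phi_r=(K+Ab_r)g_r\le\frac12$. Round $r$ removes at most $\phi_rm_r+C_2A$ zeros from the cluster, where $C_2$ depends only on $k$. There are at most $T+1$ rounds, and the large releases occur at distinct values of $F_r$. Hence

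$$\sum_r\phi_r\le2KTg_0+\frac{Ag_0}{1-e^{-A/T}}\le(2KT+T+A)g_0\le\frac B4 .$$

Using $1-\phi\ge e^{-2\phi}$, we find that at all times

$$m\ge ne^{-B/2}-2C_2AT=AT\,(e^{B/2}-2C_2)\ge T\ge1/g_0 .$$

Consequently $q_{r+1}\le(K+2)g_0m_r$, and no round removes more than half of the cluster. The speed $h/m$ of the cluster therefore satisfies

$$\frac hm\le2(K+2)g_0\ \text{ in step 1},\qquad Ag_r\le\frac hm\le\frac12\ \text{ in a large release}. \tag{12}$$

For the lower bound we used $h\ge Aq_{r+1}-K\ge Ag_rm_r$. Since the $q_s$ are nonincreasing, we also have $h\le Aq_s$ for every $s\le r$.

*The motions can be completed.* We show that, as long as (6) has held, it holds with room to spare. The condition $U\ge0$ is automatic because $\dot U>0$.

By (7), a release in step 1 lasts at most $2H^Kd_{r+1}\le\eta d_r$. By (12), the $K$ releases of step 1 together move $z$ by at most $d_{r+1}$. A large release lasts at most $4d_{r+1}/(Ag_r)=\eta d_r$. At time $t$ into any release, therefore,

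$$U\le\tfrac52t\le\tfrac52c_0d_r .$$

This gives the third condition in (6).

The cluster moves by at most $5d_{r+1}$ in round $r$, and so by less than $d_s/4$ in all rounds $r\ge s$ together. This gives the second condition.

By (7), the motion of a node of level $s$ during one release in round $r$ contributes at most
$$2C_0A\eta^22^{s-r}=2C_0c_0^2\Lambda2^{s-r}$$
to the change in $\log a_{s,l}$. There are at most $K+1$ releases per round, so the total is at most $\Lambda$. After the node is created, the cluster moves by at most $6d_s$, which by (8) contributes at most $0.06$. Thus

$$\left|\log\frac{a_{s,l}}{H^ld_s}\right|\le\Lambda+0.06<\Lambda\log10, \tag{13}$$

which gives the first condition.

The conditions (6) keep the solution away from the singularities of (5). By continuity, every release runs until its stopping rule is met. Moreover, $u$ moves to the right at least as fast as $z$ moves to the left. In step 3, one of them therefore reaches $x$, and at the pause we have $d_{r+1}<x-z<3d_{r+1}$ and $u>x$.

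The cluster is always the smallest zero and stays in $[\frac14,\frac12]$. Every moving zero is within $d_0$ of it, so all zeros stay in $[0,1]$.

*The answers remain true.* Lemma 1 preserves the sum of the zeros and the values at each $y_s$. It also keeps the nodes from changing the count at $y_s$. By (6), neither $z$ nor $u$ reaches $y_s$ after that point is answered.

Let $x$ be blocked in round $s-1$. It remains a zero of multiplicity at least $K$, so all the values returned there remain zero. From the time of its answer, $d_s<x-z<6d_s$. By (8), nodes of level at most $s$ stay to the right of $x$, and nodes of higher level stay to its left. In the rest of round $s-1$, the point $u$ lies to the right of $x$ and moves right. In later rounds $U<d_s$. Thus no moving zero meets $x$, and the count there is preserved.

*The error.* The polynomials before and after the last large release give the same answers, and their smallest zeros differ by $4d_{\bar r+1}$. On one of them the method errs by at least $2d_{\bar r+1}$.

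Let $F$ be the total number of blocked points, so that $\bar r+F\le T+1$ and $\bar r+1\le2T$. Put
$$\rho=\tfrac14\eta Ag_0=\tfrac14c_0A^{\nu_k}g_0.$$
Since $\rho\le e^{-2A}$, (11) gives

$$d_{\bar r+1}\ge\tfrac14\bigl(\rho e^{-AF/T}\bigr)^{\bar r+1}\ge\tfrac14\rho^{\,T+2-F}e^{-2AF}\ge\tfrac14\rho^{\,T+2}. \tag{14}$$

Because $\rho\ge c_0/(4T)$, the factor $\rho^2/2$ can be absorbed into $c^T$. This proves (4). ∎

When no derivatives are available, a large release can last about $A$ times as long.

**Theorem 5 (Methods without Derivatives).** *Theorem 4 also holds for $k=0$, with $\nu_0=2$.*

*Proof.* We use the same construction with $K=1$, $\Lambda=A$, and $\eta=c_0$, with one change. Call round $r$ *long* if $r\ge1$ and no point was blocked in round $r-1$. In a long round we set
$$d_{r+1}=\tfrac14c_0A^2g_rd_r.$$

The scales remain separated, and the count of zeros and (12) are unchanged. Step 1 still lasts at most $c_0d_r$, and the cluster still moves by at most $5d_{r+1}$ per round. Only the large release in a long round needs new estimates. It lasts at most $c_0Ad_r$, and during it we replace the third condition in (6) with $0\le U\le2^Ad_r$.

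Under this condition, $U\le a_j/50$ for every node by (8), and $U\le d_{r-1}/1000$. The product formula for $\dot u$ gives

$$\dot u=\psi\,\frac{u-y_r}{z-y_r},\qquad\text{where }\tfrac12\le\psi\le2 .$$

Hence $u-y_r$ keeps its initial sign, which is that of $z-y_r$. It follows that $u$ never meets $y_r$, that $\dot u>0$, and that $\dot U\le\frac52+4U/d_r$. Therefore
$$U\le e^{4c_0A}d_r<2^Ad_r,$$
and the new condition holds with room to spare.

The points $y_s$ with $s<r$ are at distance at least $d_{r-1}/2$ from $z$. So are all points blocked in earlier rounds, because the round is long. Thus $u$ reaches none of them, and it stays in $[0,1]$. In step 3 we have $U<3d_{r+1}\le3c_0d_r$ until $u$ is beyond $x$, so (7) applies up to that time and $x$ is blocked as before.

The derivation of (9) used the third condition only through $U\le a/2$. By (8), (9), and (10), a node of level $s$ satisfies

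$$\frac{|\dot z_j|}{a_j}\le C_1A\,50^{-A}\,\frac{2^{s-r}}{d_r}.$$

Integrating over the large releases of all long rounds adds at most $2C_1c_0$ to the bound in (13). We choose $c_0$ so that this is at most $1$. Since $\Lambda+1.06<\Lambda\log10$, the construction can again be completed, and it preserves all answers.

At most $F+1$ rounds are not long. With $\rho=\frac14c_0A^2g_0\le e^{-3A}$, the estimate (14) becomes

$$d_{\bar r+1}\ge\tfrac14A^{-F-1}\rho^{\,T+2-F}e^{-2AF}\ge\frac{\rho^{\,T+2}}{4A}.$$

As $A\le T$ and $\rho\ge c_0/(4T)$, this proves (4). ∎

We can now combine the upper and lower bounds.

**Theorem 6 (Optimal Rate).** *For every $k\ge0$ there are constants $c,C>0$ such that, whenever $C\log n\le T\le\sqrt n$,*

$$(c\,\lambda V^{\nu_k})^T\le E_k(n,T)\le(C\lambda V^{\nu_k})^T .$$

*The upper bound does not require $T\le\sqrt n$.*

*Proof.* Theorems 1–3 give the upper bound. For the lower bound, let $C'$ be the constant called $C$ in Theorem 4 or 5, and take $A=\lfloor V/C'\rfloor$. Then $T\ge e^{C'A}\log n$. If the present $C$ is large, so are $V$ and $n$. We then have $A\ge V/(2C')$ and $AT\le n^{3/4}\le n/C'$. Thus (4) applies, with $\log(n/(AT))\ge\frac14\log n$. ∎

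**Theorem 7 (Number of Evaluations).** *Let $k\ge0$, $n\ge2$, and $0<\varepsilon<1/4$, and put $L=\log(1/\varepsilon)$ and $X=L/\log n$. Let $T_k$ be the least $T$ for which $E_k(n,T)\le\varepsilon$. Then $T_k$ lies between two positive constant multiples of*

$$M=\min\left\{n,\frac L{\log(2+X)}\right\}.$$

*If $X$ is sufficiently large and $L\le\sqrt n$, then*

$$T_k=\frac L{\log X-(1+\nu_k)\log\log X+O(1)}. \tag{15}$$

*All constants, including the threshold for $X$, depend only on $k$.*

*Proof.* Interpolation gives $T_k\le n$, and bisection gives $T_k\le L/\log2$. If $X$ is large and $T=\lceil4L/\log X\rceil$, then $\lambda\le X^{-1/2}$, and Theorem 2 gives an error of at most $\lambda^{T/2}\le\varepsilon$. Hence $T_k=O(M)$.

For the lower bound, let $C'$ be as in the preceding proof, enlarged if necessary so that $C'\ge e$. We claim that, for suitable constants $T_0$ and $C''$,

$$-\log E_k(n,T)\le C''\,T\log\left(2+\frac T{\log n}\right)\qquad(T_0\le T\le n/C'). \tag{16}$$

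If $T\ge e^{C'}\log n$, this follows from (4) with $A=1$. Indeed, for $T\le\sqrt n$ we have $\log(n/T)\ge\frac12\log n$. For $T>\sqrt n$ we have $\log(n/T)\ge1$ and $T/\log n\ge\frac12\sqrt T$.

If $T<e^{C'}\log n$, take $n'=\lfloor\exp(e^{-C'}T)\rfloor\le n$. Multiplication by $(\zeta-1)^{n-n'}$ shows that $E_k(n,T)\ge E_k(n',T)$. For large $T_0$, (4) applies in degree $n'$ with $A=1$ and bounds the latter below by a constant to the power $T$. This proves (16).

Now take $T=\lfloor c'M\rfloor$ with $c'$ small. If $T\ge T_0$, the right-hand side of (16) is less than $L$, so $T_k>T$. Otherwise $M$ is bounded, and it suffices to show that $T_k\ge1$. This holds because $\zeta(\zeta-1)^{n-1}$ and $(\zeta-1+1/n)^n$ have the same sum of zeros, while their smallest zeros differ by at least $\frac12$.

For (15), put $W=\log X-(1+\nu_k)\log\log X$. If $L/(2W)\le T\le2L/W$, then Theorem 6 applies and $V=\log X-\log\log X+O(1)$. Therefore

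$$-\log E_k(n,T)=T\bigl(V-\nu_k\log V+O(1)\bigr)=T\bigl(W+O(1)\bigr).$$

Since $E_k(n,T)$ is nonincreasing in $T$, (15) follows. Rounding $T$ to an integer changes the denominator by only $O(W^2/L)=O(1)$. ∎

**5. CONCLUSION.** For a deterministic method with zero counts, bisection is optimal up to a constant factor as long as $1/\varepsilon$ is bounded by a fixed power of the degree. When $\log(1/\varepsilon)/\log n$ tends to infinity, enlarged steps beat bisection by an unbounded factor. In the range of Theorem 6, a weighted Laguerre step with simple backtracking attains the best average error reduction up to a constant factor. Its order cannot be improved by keeping all earlier constraints, adding the sum of the zeros, using any fixed number of further derivatives, or exploiting the values found at overshoots.

These are worst-case statements in exact arithmetic, and we have not optimized the constants. The lower bounds use multiple zeros and do not cover randomized methods or complex evaluation points. For $T>\sqrt n$ we have determined the order of the number of evaluations, but not the finer rate of Theorem 6.
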